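# A CHEEGER INEQUALITY FOR EVERY THRESHOLD: BISECTING GRAPHS WITH ONE LAPLACIAN SOLVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bisection computes one vector from the Laplacian of a graph and cuts at its median. Guattery and Miller showed that with the second eigenvector this can cut $\Theta(n)$ edges of a bounded-degree planar graph. Later guarantees for spectral bisections have relied on searching for a threshold and recursing. We show that neither device is needed, up to a factor $\log^2 n$, if the eigenvector is replaced by one step of inverse iteration from a random Cauchy vector. For any connected graph with $n\ge4$ vertices, $m$ edges and cutwidth $\mathrm{cw}$, with probability at least $1-2/n$, *all* threshold cuts of this vector have $O(\sqrt{m\cdot\mathrm{cw}}\,\log^2 n)$ edges. With the same probability, the bound is $O(\sqrt{\Delta n}\log^2 n)$ for planar graphs of maximum degree $\Delta$, and $O(n^{1-1/d}\log^2 n)$ for well-shaped meshes in a fixed dimension $d\ge2$. We also give counterexamples to the natural variants of the method. On planar graphs of maximum degree 3, a second step of the iteration can give a median cut of size $n^{1-o(1)}$, and every other symmetric stable starting distribution, including the Gaussian, loses a power of $n$.

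**Key words.** graph bisection, spectral partitioning, cutwidth, inverse iteration, Steklov eigenvalues

**AMS subject classifications.** 05C50, 05C85, 60E07, 68R10

## 1. Introduction.

The classical way to bisect a graph spectrally is to sort the vertices by their entries in $\mathbf u_2$, the eigenvector for the second smallest eigenvalue of the Laplacian $B$, and to split the list in the middle [19]. Guattery and Miller [10] asked for performance bounds for such heuristics on the graphs met in practice, in particular planar graphs and finite element meshes. For this heuristic they showed that there is no useful bound. Their roach graph is planar, has maximum degree 3, and can be bisected by removing two edges, yet the median cut of $\mathbf u_2$ has $\Theta(n)$ edges.

The difficulty is that Cheeger's inequality promises only that *some* threshold gives a sparse cut. It does not say where that threshold lies. Spielman and Teng [22] obtained bisections of size $O(\sqrt n)$ for bounded-degree planar graphs by removing the piece that the best threshold cuts off, computing a new eigenvector, and repeating. This leaves open whether the original scheme, with one vector and a split fixed in advance, can be made to work.

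We show that it can. The vector is the solution of a single linear system $B\mathbf x=\mathbf a$, where $\mathbf a$ is made from Cauchy random variables. For this vector there is a Cheeger inequality that holds at all thresholds simultaneously. The natural benchmark for such a statement is the **cutwidth** $\mathrm{cw}(G)$: the minimum, over all orderings of the vertices, of the largest number of edges leaving an initial segment. For a connected graph with $n\ge4$ vertices and $m$ edges we prove that, with probability at least $1-2/n$,

$$\mathrm{cw}(G)\ \le\ \text{the size of the largest threshold cut of }\mathbf x\ \le\ C\sqrt{m\cdot \mathrm{cw}(G)}\,\ln^2 n,$$

where $C$ is an absolute constant. For the classes that Guattery and Miller asked about, the upper bound improves to the following:

- $O(\sqrt{\Delta n}\,\ln^2 n)$ for planar graphs of maximum degree $\Delta$;
- $O(n^{1-1/d}\ln^2 n)$ for well-shaped meshes in a fixed dimension $d\ge2$.

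Apart from the factor $\ln^2 n$, no algorithm can do better on these classes in the worst case. There are similar bounds for graphs of bounded genus and graphs with an excluded minor. The algorithm is the same in all cases and uses no embedding or coordinates. Since all thresholds are covered, one sorted list also bisects every later assignment of nonnegative weights to the vertices, to within the weight of one vertex.

The two unusual features of the algorithm, stopping after one step and using the Cauchy distribution, are both needed. We give planar graphs of maximum degree 3 on which two steps produce a median cut of size $n^{1-o(1)}$. A symmetric $\alpha$-stable start can produce a median cut of size $n^{\max(1,\alpha)/(1+\alpha)-o(1)}$ on such graphs. This exponent is $2/3$ for a Gaussian start, and it is $1/2$ only in the Cauchy case $\alpha=1$.

The upper bound rests on two observations. First, $\mathbf x$ is an electrical potential with a limited total current, so a large threshold cut forces many vertices to have nearly equal values. Second, many vertices are likely to have nearly equal values only if their Green's functions lie close in $\ell_1$ to a low-dimensional affine space. The main work is to rule this out by means of eigenvalues attached to subsets of the vertices.

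Section 2 reviews earlier work and states the algorithm. Section 3 fixes notation. Section 4 proves the fact about Green's functions, and Section 5 derives the general bound. Section 6 applies it to particular families of graphs. Section 7 gives the counterexamples, and Section 8 discusses the limits of the results.

## 2. Spectral Methods for Computing Bisections.

The use of $\mathbf u_2$ goes back to Fiedler [6]. The median cut was popularized by Pothen, Simon and Liou [19], and recursive spectral bisection is still used for very large meshes [20]. After the counterexamples of [10], Spielman and Teng [22] bounded the second eigenvalue for planar graphs and meshes. Their bounds have been extended to excluded minors and to higher eigenvalues [3], [13], [15]. These results lead to bisections through recursion.

For general graphs, Orecchia, Sachdeva and Vishnoi [18] find roughly balanced cuts with a Cheeger guarantee in nearly linear time, using $O(\log n)$ adaptive rounds of matrix exponentials. Gaspers [7] uses Gaussian sweeps to obtain cutwidth bounds linear in $n$ for graphs of bounded degree. On the negative side, Gunluk and Oliveira [11] show that trying every threshold of every vector in an eigenbasis can miss the optimal conductance by a power of $n$. We know of no published bound comparable to ours for a single vector with a prescribed split.

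Several ideas used here come from elsewhere. Grady and Schwartz [8] proposed partitioning by the solution of one Laplacian system. Conservation of current across level sets is used by Alev, Anari, Lau and Oveis Gharan [1]. Mahoney and Orecchia [16] interpret early stopping of eigenvector computations as regularization. Cauchy variables as probes of $\ell_1$ distance are familiar from the work of Indyk [12]. The plan of Section 5, which bounds the crowding of a random projection by counting tuples of logarithmic length, follows Feige's analysis of bandwidth [5].

Let $d_v$ be the degree of $v$ and $D$ the diagonal matrix of degrees. For a vector $\mathbf z$, write $\bar z=\frac1{2m}\sum_v d_vz_v$. The algorithm, which we call **Cauchy bisection**, works as follows:

- Draw independent numbers $\xi_v$, one for each vertex, with density $1/(\pi(1+t^2))$. If $\sum_v d_v|\xi_v|>16m\ln n$, draw them all again.
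- Set $\mathbf a=D(\boldsymbol\xi-\bar\xi\vec1)$ and solve $B\mathbf x=\mathbf a$. We call $\mathbf x$ the **Cauchy potential**.
- Sort the vertices by their entries in $\mathbf x$, and separate the largest $\lfloor n/2\rfloor$ from the rest.

The second step is one step of inverse iteration for $B\mathbf u=\lambda D\mathbf u$. The resulting order can also be read from an eigenvector. Fix $\mathbf a$, and normalize $\mathbf x$ to have sum zero. First-order perturbation theory shows that the *lowest* eigenvector of $B-\varepsilon\,\mathrm{diag}(\mathbf a)$ is proportional to $\vec1+\varepsilon\mathbf x+O(\varepsilon^2)$ as $\varepsilon\to0$.

## 3. Terminology, Notation, and Background Results.

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge4$ vertices, $m$ edges and maximum degree $\Delta$. The **volume** of $W\subseteq V$ is $\mathrm{vol}(W)=\sum_{v\in W}d_v$. The **energy** of a vector $\mathbf f$ is $\mathbf f^TB\mathbf f=\sum_{uv\in E}(f_u-f_v)^2$. The vector $\mathbf e_v$ is the indicator of $v$. If $\mathbf a\perp\vec1$, then $B\mathbf x=\mathbf a$ has a solution, unique up to an additive constant.

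A nonempty proper subset $S\subset V$ is an **upper set** of $\mathbf x$ if $x_u\ge x_v$ whenever $u\in S$ and $v\notin S$. The set $\partial S$ of edges leaving an upper set is a **threshold cut**. It is a **median cut** if $|S|=\lfloor n/2\rfloor$. The **width** of $\mathbf x$ is the size of its largest threshold cut.

We use the following standard facts.

- For every $\mathbf x$ and $S$,
$$\sum_{uv\in\partial S,\ u\in S}(x_u-x_v)=\sum_{u\in S}[B\mathbf x]_u\le\tfrac12\|B\mathbf x\|_1. \tag{3.1}$$
The inequality holds because $B\mathbf x$ has sum zero. If $S$ is an upper set, all terms on the left are nonnegative. In particular, every edge satisfies
$$|x_u-x_v|\le\tfrac12\|B\mathbf x\|_1. \tag{3.2}$$
- For $0<\alpha\le2$, a **symmetric $\alpha$-stable** variable $\xi$ has $\mathbb E e^{it\xi}=e^{-|t|^\alpha}$. It has a positive density and satisfies $\Pr(|\xi|>t)=O(t^{-\alpha})$. For independent copies $\xi_v$, the sum $\sum c_v\xi_v$ is distributed as $(\sum|c_v|^\alpha)^{1/\alpha}\xi$. We call this factor the **scale** of the sum. The Cauchy distribution is the case $\alpha=1$, and $\alpha=2$ is Gaussian.

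The next lemma is a weak form of an inequality of Rogers and Shephard [21]. Here $|\cdot|$ denotes Lebesgue measure in the appropriate dimension.

**LEMMA 3.1.** *Let $K$ be an origin-symmetric convex body in a Euclidean space of dimension $k$. Let $Y$ be a subspace, and let $\Pi$ be the orthogonal projection onto $Y^\perp$. Then*
$$2^{-k}\,|K\cap Y|\,|\Pi K|\ \le\ |K|\ \le\ |K\cap Y|\,|\Pi K|.$$

*Proof.* By symmetry and the Brunn–Minkowski inequality, no section of $K$ parallel to $Y$ is larger than the central one. This gives the upper bound. For $\mathbf z\in K$, the section over $\frac12\Pi\mathbf z$ contains $\frac12\mathbf z+\frac12(K\cap Y)$. Integrating over $\frac12\Pi K$ gives the lower bound. □

**LEMMA 3.2.** *Each draw in Cauchy bisection is accepted with probability at least $1/2$. For an accepted draw, $\|\mathbf a\|_1\le32m\ln n$.*

*Proof.* The probability that some $|\xi_v|$ exceeds $n^2$ is at most $2/(\pi n)<1/4$. Also,
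$$\mathbb E\big[|\xi_v|\,;\,|\xi_v|\le n^2\big]=\frac{\ln(1+n^4)}{\pi}\le2\ln n.$$
By Markov's inequality, the sum of $d_v|\xi_v|$ over the vertices with $|\xi_v|\le n^2$ exceeds $16m\ln n$ with probability at most $1/4$. Finally, $\|\mathbf a\|_1\le2\sum_v d_v|\xi_v|$. □

## 4. Steklov Eigenvalues and the Geometry of Potentials.

Only Theorem 4.3 and the definitions in this section are needed in Section 5. Lemma 4.1 is used in Section 6.

Let $W\subseteq V$ be nonempty. Each $\mathbf f\in\mathbb R^W$ has a unique extension $\hat{\mathbf f}$ to $V$ such that $B\hat{\mathbf f}$ vanishes outside $W$. It is the extension of least energy. Let $B_W\mathbf f$ be the restriction of $B\hat{\mathbf f}$ to $W$. The matrix $B_W$ is a Schur complement of $B$. It is symmetric and positive semidefinite, its off-diagonal entries are nonpositive, and its kernel consists of the constant vectors.

Let $D_W$ be the restriction of $D$ to $W$. The **Steklov eigenvalues** of $W$, here weighted by degree, are the eigenvalues
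$$0=\sigma_1(W)<\sigma_2(W)\le\dots\le\sigma_{|W|}(W)$$
of $D_W^{-1}B_W$. For $2\le k\le n$, define
$$\tau_k(G)=\max_{|W|\ge k}\ \mathrm{vol}(W)\,\sigma_k(W).$$

**LEMMA 4.1.** *All Steklov eigenvalues are at most 2. Suppose that $\mathbf f_1,\dots,\mathbf f_k\in\mathbb R^V$ have disjoint supports, that each has energy at most $\mathcal E$, and that each equals 1 on a subset of $W$ of volume at least $\mu>0$. Then $\sigma_k(W)\le2\mathcal E/\mu$.*

*Proof.* The extension of $\mathbf f\in\mathbb R^W$ by zero has energy at most $2\mathbf f^TD_W\mathbf f$, which proves the first claim. For the second, an edge meets at most two of the supports, so $\sum c_i\mathbf f_i$ has energy at most $2\mathcal E\sum c_i^2$. Its squared $D_W$-norm is at least $\mu\sum c_i^2$. Now apply the Courant–Fischer theorem. □

On the span of its first $k$ eigenvectors, $D_W^{-1}B_W$ has norm $\sigma_k(W)$ with respect to the $D_W$ inner product. We need a similar bound in the maximum norm, for one vector that satisfies given linear constraints. A volume argument provides it with only a constant loss.

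**LEMMA 4.2.** *Let $r\ge1$ and $|W|\ge2r$. Put $M=D_W^{-1}B_W$ and $\sigma=\sigma_{2r}(W)$. Let $X$ be the span of the first $2r$ eigenvectors of $M$, and let $Y\subset X$ have dimension $r$. Then some nonzero $\mathbf f\in Y$ satisfies*
$$\|M\mathbf f\|_\infty\le17\sigma\|\mathbf f\|_\infty.$$

*Proof.* Let $P=(I+M/\sigma)^{-1}$. At a vertex where $\mathbf f$ is largest, $M\mathbf f$ is nonnegative. Applying this to $\pm\mathbf f$ gives $\|P^{-1}\mathbf f\|_\infty\ge\|\mathbf f\|_\infty$. Thus $P$ does not increase the maximum norm.

The matrix $P$ maps $X$ onto itself, and its eigenvalues on $X$ lie in $[\frac12,1]$. Let $U=\{\mathbf f\in X:\|\mathbf f\|_\infty\le1\}$ and $K=PU$. Then
$$K\subseteq U\qquad\text{and}\qquad |K|\ge2^{-2r}|U|.$$

Let $\theta$ be the maximum of $\|\mathbf f\|_\infty/\|P^{-1}\mathbf f\|_\infty$ over nonzero $\mathbf f\in Y$. Then $K\cap Y\subseteq\theta(U\cap Y)$. Applying Lemma 3.1 in $X$, first to $K$ and then to $U$, gives
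$$2^{-2r}|U|\ \le\ |K\cap Y|\,|\Pi K|\ \le\ \theta^r\,|U\cap Y|\,|\Pi U|\ \le\ \theta^r2^{2r}|U|.$$
Hence $\theta\ge1/16$, and some nonzero $\mathbf f\in Y$ has $\|P^{-1}\mathbf f\|_\infty\le16\|\mathbf f\|_\infty$. Since $M\mathbf f=\sigma(P^{-1}\mathbf f-\mathbf f)$, the lemma follows. □

For $\mathbf y\perp\vec1$, let $\mathbf h$ solve $B\mathbf h=\mathbf y$, and define
$$\|\mathbf y\|_*=\sum_v d_v\,|h_v-\bar h|.$$
This does not depend on the choice of $\mathbf h$, and it is a norm on $\vec1^{\,\perp}$. For any $\mathbf z\in\mathbb R^V$ we have $\mathbf y^T\mathbf z=(\mathbf h-\bar h\vec1)^TB\mathbf z$, so
$$|\mathbf y^T\mathbf z|\le\|\mathbf y\|_*\,\|D^{-1}B\mathbf z\|_\infty. \tag{4.1}$$

For a nonempty set $Z\subseteq V$, the **affine distance** from a vertex $v$ to $Z$ is
$$\delta_Z(v)=\min\Big\{\Big\|\mathbf e_v-\sum_{z\in Z}c_z\mathbf e_z\Big\|_*\ :\ c_z\in\mathbb R,\ \sum_{z\in Z}c_z=1\Big\}.$$

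**THEOREM 4.3.** *If $1\le|Z|\le r\le n/2$ and $s>0$, then*
$$\mathrm{vol}\{v:\delta_Z(v)\le s\}\ \le\ 2r\Delta+17\,\tau_{2r}(G)\,s.$$

*Proof.* Let $W=\{v:\delta_Z(v)\le s\}$, and note that $Z\subseteq W$. If $|W|<2r$ there is nothing to prove. Otherwise, use the notation of Lemma 4.2. Vanishing on $Z$ imposes at most $r$ linear conditions on $X$. The lemma therefore gives $\mathbf f\in\mathbb R^W$ that vanishes on $Z$, with
$$\|\mathbf f\|_\infty=1\qquad\text{and}\qquad\|D^{-1}B\hat{\mathbf f}\|_\infty=\|M\mathbf f\|_\infty\le17\sigma.$$

Choose $v\in W$ with $|f_v|=1$, and let $\mathbf y=\mathbf e_v-\sum c_z\mathbf e_z$ attain $\delta_Z(v)$. By (4.1),
$$1=|\mathbf y^T\hat{\mathbf f}|\le17\sigma s.$$
Thus $\mathrm{vol}(W)\le17\,\mathrm{vol}(W)\,\sigma s\le17\,\tau_{2r}(G)\,s$. □

## 5. A Bound for Every Threshold Cut.

We first reduce the problem to one about crowding. For a vector $\mathbf x$, a vertex $u$ and $\ell>0$, let
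$$\kappa_u(\mathbf x,\ell)=\mathrm{vol}\{v:|x_v-x_u|\le\ell\}.$$

**LEMMA 5.1.** *For every $\mathbf x$ and $\ell>0$, the width of $\mathbf x$ is at most*
$$\frac{\|B\mathbf x\|_1}{2\ell}+\max_u\kappa_u(\mathbf x,\ell).$$

*Proof.* Let $S$ be an upper set, and let $u_0$ be a vertex of $S$ with the smallest value. By (3.1), at most $\|B\mathbf x\|_1/(2\ell)$ edges of $\partial S$ have a drop larger than $\ell$. Any other edge $uv\in\partial S$, with $u\in S$, satisfies $x_v\le x_{u_0}\le x_u\le x_v+\ell$. Its endpoint $u$ is therefore counted, with its degree, in $\kappa_{u_0}(\mathbf x,\ell)$. □

Suppose for the moment that the $\xi_v$ are independent Cauchy variables, with no draw rejected. If $B\mathbf x=\mathbf a$ and $B\mathbf h=\mathbf y$, then
$$\mathbf y^T\mathbf x=\mathbf h^T\mathbf a=\sum_v d_v(h_v-\bar h)\,\xi_v. \tag{5.1}$$
So $\mathbf y^T\mathbf x$ is a Cauchy variable of scale $\|\mathbf y\|_*$. In particular, the entries of $\mathbf x$ are almost surely distinct. The next lemma extends this calculation to several vertices. It allows a fixed vector to be added to $\mathbf x$.

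**LEMMA 5.2.** *Fix $\mathbf x^0\in\mathbb R^V$ and let $\mathbf z=\mathbf x^0+\mathbf x$, with no draw rejected. Let $v_0,\dots,v_r$ be vertices, not necessarily distinct, and put $\delta_i=\delta_{\{v_0,\dots,v_{i-1}\}}(v_i)$. Then, for $\ell>0$,*
$$\Pr\big(|z_{v_i}-z_{v_0}|\le\ell\text{ for }1\le i\le r\big)\ \le\ \prod_{i=1}^r\min\Big(1,\frac{r\ell}{\delta_i}\Big),$$
*where a factor with $\delta_i=0$ equals 1.*

*Proof.* Let $I=\{i:\delta_i>r\ell\}$ and $j=|I|$. We may assume $j\ge1$. Put $\mathbf y_i=\mathbf e_{v_i}-\mathbf e_{v_0}$. Then $\delta_i$ is the distance in $\|\cdot\|_*$ from $\mathbf y_i$ to the span of $\mathbf y_1,\dots,\mathbf y_{i-1}$. So the vectors $\mathbf y_i$, $i\in I$, are linearly independent, and
$$Q=\Big\{\mathbf t\in\mathbb R^I:\Big\|\sum_{i\in I}t_i\mathbf y_i\Big\|_*\le1\Big\}$$
is an origin-symmetric convex body.

If $i$ is the largest index in $I$, then $|t_i|\le1/\delta_i$ on $Q$. Apply the upper bound of Lemma 3.1 with the subspace $\{t_i=0\}$, and repeat for the remaining indices. This gives
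$$|Q|\le\prod_{i\in I}\frac2{\delta_i}.$$

By (5.1), the characteristic function of $(\mathbf y_i^T\mathbf z)_{i\in I}$ has modulus $\exp(-\|\sum t_i\mathbf y_i\|_*)$. The integral of this modulus is
$$\int_0^\infty e^{-s}\,|sQ|\,ds=j!\,|Q|.$$
By Fourier inversion, the random vector has a density bounded by $(2\pi)^{-j}j!\,|Q|$. It therefore lies in $[-\ell,\ell]^I$ with probability at most
$$(2\ell)^j(2\pi)^{-j}\,j!\prod_{i\in I}\frac2{\delta_i}\ \le\ \prod_{i\in I}\frac{r\ell}{\delta_i}.\qquad\square$$

We can now state the general bound. Cauchy bisection is the case $\mathbf x^0=0$.

**THEOREM 5.3.** *Let $G$ be a connected graph with $n\ge4$ vertices, and let $\mathbf x$ be its Cauchy potential. Fix $\mathbf x^0\in\mathbb R^V$, and put*
$$k=2\lceil\ln n\rceil,\qquad\Phi=16m\ln n+\tfrac12\|B\mathbf x^0\|_1.$$
*With probability at least $1-2/n$, the width of $\mathbf x^0+\mathbf x$ is at most*
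$$C\big(\sqrt{\Phi\,\tau_k(G)}+\Delta\big)\ln n,$$
*where $C$ is an absolute constant.*

*Proof.* Note that $k\le n$. Put $r=k/2$, $\tau=\tau_k(G)$, $\mathbf z=\mathbf x^0+\mathbf x$, and
$$\ell=\frac{\sqrt{\Phi/\tau}}{\ln n}.$$

For any $Z$ with $1\le|Z|\le r$,
$$\sum_v d_v\min\Big(1,\frac{r\ell}{\delta_Z(v)}\Big)=\int_0^1\mathrm{vol}\{v:\delta_Z(v)\le r\ell/t\}\,dt.$$
The range $t\le1/n$ contributes at most $2m/n\le\Delta$. By Theorem 4.3, the rest contributes at most $2r\Delta+17\tau r\ell\ln n$. Hence
$$\sum_v d_v\min\Big(1,\frac{r\ell}{\delta_Z(v)}\Big)\le A,\qquad\text{where }A=r\big(3\Delta+17\sqrt{\Phi\tau}\big). \tag{5.2}$$

First suppose that no draw is rejected, and fix a vertex $v_0$. Expanding the $r$th power and using Lemma 5.2,
$$\mathbb E\,\kappa_{v_0}(\mathbf z,\ell)^r\le\sum_{v_1,\dots,v_r}\ \prod_{i=1}^r d_{v_i}\min\Big(1,\frac{r\ell}{\delta_{\{v_0,\dots,v_{i-1}\}}(v_i)}\Big).$$
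Sum over $v_r$, then over $v_{r-1}$, and so on, applying (5.2) each time. The result is at most $A^r$. By Markov's inequality,
$$\Pr\big(\kappa_{v_0}(\mathbf z,\ell)>e^2A\big)\le e^{-2r}\le n^{-2}.$$
Thus $\max_u\kappa_u(\mathbf z,\ell)\le e^2A$ except with probability $1/n$.

By Lemma 3.2, conditioning on acceptance at most doubles this probability, and it ensures $\|B\mathbf z\|_1\le2\Phi$. Lemma 5.1 now bounds the width by
$$\Phi/\ell+e^2A=\sqrt{\Phi\tau}\,\ln n+e^2A.$$
Since $r\le2\ln n$, the theorem follows. □

The system need not be solved exactly. Suppose $\|\tilde{\mathbf z}-\mathbf z\|_\infty\le1/n$. Lemma 4.1 gives $\tau\le4m$, so $\ell\ge2/\sqrt{\ln n}\ge4/n$. Hence $\kappa_u(\tilde{\mathbf z},\ell/2)\le\kappa_u(\mathbf z,\ell)$ and $\|B\tilde{\mathbf z}\|_1\le2\Phi+4m/n$. The same bound therefore holds for $\tilde{\mathbf z}$, with a larger constant. With a fast Laplacian solver [23], the algorithm runs in nearly linear expected time.

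The theorem also shows how to repair any given vector, such as $\mathbf u_2$, by a small change in the right-hand side that defines it.

**COROLLARY 5.4.** *Let $\mathbf u$ be a fixed nonconstant vector, let $0<\varepsilon\le1$, and set*
$$\mathbf z=\mathbf u+\frac{\varepsilon\|B\mathbf u\|_1}{32m\ln n}\,\mathbf x.$$
*Then $\|B\mathbf z-B\mathbf u\|_1\le\varepsilon\|B\mathbf u\|_1$. With probability at least $1-2/n$, the width of $\mathbf z$ is*
$$O\big(\sqrt{m\,\tau_k(G)/\varepsilon}\ \ln^{3/2}n+\Delta\ln n\big),\qquad k=2\lceil\ln n\rceil.$$

*Proof.* The first claim follows from Lemma 3.2. Positive scaling does not change the width, and after scaling $\mathbf z$ has the form in Theorem 5.3 with $\Phi=16(1+1/\varepsilon)m\ln n$. □

## 6. Good Families of Graphs for Cauchy Bisection.

It remains to bound $\tau_k$. In each case below, the term $\Delta\ln n$ in Theorem 5.3 is absorbed by using $\Delta\le\sqrt{m\Delta}$.

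### 6.1. Graphs of Small Cutwidth.

**THEOREM 6.1.** *For every connected graph with $n\ge4$ vertices, with probability at least $1-2/n$, the Cauchy potential has width $O\big(\sqrt{m\cdot\mathrm{cw}(G)}\,\ln^2 n\big)$.*

*Proof.* Since $\Delta\le2\,\mathrm{cw}(G)$, it is enough to show that $\tau_k(G)\le8k\,\mathrm{cw}(G)$. Let $|W|\ge k$. If $\mathrm{vol}(W)<2k\Delta$, then $\mathrm{vol}(W)\sigma_k(W)\le4k\Delta\le8k\,\mathrm{cw}(G)$.

Otherwise, scan an optimal ordering and divide it into intervals. Close an interval as soon as its intersection with $W$ has volume at least $\mathrm{vol}(W)/(2k)$. That volume is then at most $\mathrm{vol}(W)/(2k)+\Delta\le\mathrm{vol}(W)/k$, so at least $k$ intervals are closed. The indicator of an interval has energy at most $2\,\mathrm{cw}(G)$. Lemma 4.1 gives $\sigma_k(W)\le8k\,\mathrm{cw}(G)/\mathrm{vol}(W)$. □

For example, take a bounded-degree class closed under induced subgraphs whose $n$-vertex members have bisections of size $O(n^{1-\varepsilon})$, where $0<\varepsilon<1$. Bisecting recursively shows that the cutwidth is $O(n^{1-\varepsilon})$. On connected members, Cauchy bisection therefore cuts $O(n^{1-\varepsilon/2}\ln^2 n)$ edges with probability at least $1-2/n$. So on such a class it saves a power of $n$ whenever any algorithm can.

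### 6.2. Planar Graphs and Meshes.

Fix $d\ge2$ and $\gamma\ge1$. Following Miller, Teng, Thurston and Vavasis [17], call $G$ a **$(d,\gamma)$-overlap graph** if its vertices can be assigned balls in $\mathbb R^d$ with disjoint interiors, centers $p_v$ and radii $\rho_v>0$, so that every edge satisfies
$$|p_u-p_v|\le\max(\rho_u,\rho_v)+\gamma\min(\rho_u,\rho_v).$$
By Koebe's theorem [14], planar graphs are $(2,1)$-overlap graphs.

Call a simplicial mesh in $\mathbb R^d$ **well-shaped** if its simplices have bounded ratio of diameter to inradius, and simplices sharing a vertex have diameters within a bounded factor. Its graph has bounded degree. It is also an overlap graph with bounded $\gamma$. To see this, put $d+1$ disjoint balls in each simplex, one for each of its vertices, with radii comparable to its diameter, and let each vertex keep one of its balls.

We use a theorem of Grigor'yan, Netrusov and Yau [9]. For an annulus $\mathcal A=\{p:R_0\le|p-o|<R_1\}$ with $0\le R_0<R_1$, write $2\mathcal A=\{p:R_0/2\le|p-o|<2R_1\}$. Their theorem states that there is $c=c(d)>0$ with the following property. For every finite nonatomic Borel measure $\nu$ on $\mathbb R^d$ and every $k$, there are annuli $\mathcal A_1,\dots,\mathcal A_k$ such that $\nu(\mathcal A_i)\ge c\,\nu(\mathbb R^d)/k$ and the sets $2\mathcal A_i$ are disjoint. Their method of turning annuli into test functions carries over to graphs.

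**THEOREM 6.2.** *For a connected $(d,\gamma)$-overlap graph with $n\ge4$ vertices, with probability at least $1-2/n$, the Cauchy potential has width $O(\sqrt\Delta\,n^{1-1/d}\ln^2 n)$. The constant depends only on $d$ and $\gamma$. In particular, the width is $O(\sqrt{\Delta n}\ln^2 n)$ for planar graphs and $O(n^{1-1/d}\ln^2 n)$ for well-shaped meshes.*

*Proof.* If $u$ is a neighbor of $v$ with $\rho_u\ge\rho_v$, then the ball of $u$ contains a ball of radius $\rho_v$ lying within distance $(\gamma+2)\rho_v$ of $p_v$. So $v$ has at most $(\gamma+2)^d$ such neighbors, and $m=O(n)$. It is therefore enough to prove
$$\tau_k(G)=O(k\Delta n^{1-2/d}). \tag{6.1}$$

We first bound the energy of a cutoff function. For a point $o$ and $R>0$, let $\varphi_R(p)$ be 1 for $|p-o|\le3R/2$, be 0 for $|p-o|\ge2R$, and be linear in $|p-o|$ in between. Evaluate it at the centers. An edge $uv$ with $\rho_u\ge\rho_v$ contributes to the energy only if one of its two centers is within $2R$ of $o$. There are two cases.

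- Suppose $\rho_u\le R$. The edge contributes at most $4(1+\gamma)^2(\rho_u/R)^2$, and the ball of $u$ lies within $(4+\gamma)R$ of $o$. Over all such $u$, disjointness gives $\sum(\rho_u/R)^d\le(4+\gamma)^d$. Hölder's inequality then gives $\sum(\rho_u/R)^2\le(4+\gamma)^2n^{1-2/d}$.
- Suppose $\rho_u>R$. Then some endpoint has a ball of radius greater than $R$ that comes within $(2+\gamma)R$ of $o$. Each such ball contains a ball of radius $R$ lying within $(4+\gamma)R$ of $o$. So there are at most $(4+\gamma)^d$ of them, and each incident edge contributes at most 1.

Thus $\varphi_R$ has energy $O(\Delta n^{1-2/d})$.

Now let $|W|\ge k$. If $\mathrm{vol}(W)<2k\Delta/c$, then $\mathrm{vol}(W)\sigma_k(W)=O(k\Delta)$. Otherwise, let $\eta$ be one tenth of the least distance between two centers. Define $\nu$ by spreading mass $d_v$ uniformly over the ball of radius $\eta$ about $p_v$, for each $v\in W$. Take $k$ annuli as above. For each one put $\psi=\varphi_{R_1}-\varphi_{R_0/3}$, omitting the second term if $R_0=0$. These functions have disjoint supports and energy $O(\Delta n^{1-2/d})$. Each equals 1 where $2R_0/3\le|p-o|\le3R_1/2$.

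Each annulus has measure at least $2\Delta$, so it meets at least two of the small balls. Hence $R_1\ge4\eta$. If the small ball of $v$ meets the annulus, then
$$R_0-\eta\le|p_v-o|\le R_1+\eta\le3R_1/2.$$
So $\psi(p_v)=1$ unless $|p_v-o|<2R_0/3$. In that case $R_0<3\eta$ and $|p_v-o|<2\eta$, which can happen for at most one vertex. Therefore $\psi=1$ on a subset of $W$ of volume at least
$$c\,\mathrm{vol}(W)/k-\Delta\ \ge\ c\,\mathrm{vol}(W)/(2k).$$
Lemma 4.1 gives (6.1). □

There are planar graphs whose bisections all have $\Omega(\sqrt{\Delta n})$ edges [4], and triangulated cubical grids need $\Omega(n^{1-1/d})$.

### 6.3. Bounded Genus and Excluded Minors.

Kolbe and Spalding-Jamieson [15, Corollaries 1.13 and 1.14] bound the unweighted Steklov eigenvalues. For $2\le k\le|W|$, they show that the $k$th eigenvalue of $B_W$ is $O(\Delta(g+k)/|W|)$ if $G$ has orientable genus at most $g$. It is $O(\Delta kt^2\log^2t/|W|)$ if $G$ has no $K_t$ minor, $t\ge3$.

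**THEOREM 6.3.** *Let $G$ be connected with $n\ge4$ vertices. With probability at least $1-2/n$, the width of the Cauchy potential is*

- *$O\big(\sqrt{m\Delta(g+\ln n)}\,\ln^{3/2}n\big)$ if $G$ has orientable genus at most $g$;*
- *$O\big(t\ln t\,\sqrt{m\Delta}\,\ln^2 n\big)$ if $G$ has no $K_t$ minor, $t\ge3$.*

*Proof.* Given $W$ with $|W|\ge k$, attach $d_v$ new leaves to each $v\in W$. The new graph $G'$ is in the same class and has maximum degree at most $2\Delta$. Let $B'$ be its Laplacian and $W'$ the set of new leaves, so $|W'|=\mathrm{vol}(W)$.

If $B_W\mathbf f=\sigma D_W\mathbf f$, extend $\hat{\mathbf f}$ by giving each new leaf of $v$ the value $(1+\sigma)f_v$. This produces an eigenvector of $B'_{W'}$ with eigenvalue $\sigma/(1+\sigma)<1$. The remaining $|W'|-|W|$ eigenvalues equal 1. Their eigenvectors are supported on the new leaves of a single vertex and have sum zero.

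Hence the $k$th eigenvalue of $B'_{W'}$ is $\sigma_k(W)/(1+\sigma_k(W))\ge\sigma_k(W)/3$. The cited bounds give $\tau_k(G)=O(\Delta(g+k))$ and $\tau_k(G)=O(\Delta kt^2\log^2t)$ respectively. Now apply Theorem 5.3. □

## 7. Bad Families of Graphs for Variants of the Algorithm.

The **$\alpha$-stable variant** of the algorithm takes the $\xi_v$ to be independent symmetric $\alpha$-stable variables and rejects no draws. The **two-step variant** computes the Cauchy potential $\mathbf x$ and then cuts the solution of $B\mathbf x^{(2)}=D(\mathbf x-\bar x\vec1)$.

In this section, "with high probability" means with probability tending to 1 along the family of graphs. By Lemma 3.2, such statements for $\alpha=1$ remain true when the rejection rule is applied.

### 7.1. The Hourglass Graph.

Let $N$ and $w$ be powers of 2. Take a **large** complete binary tree with $N$ leaves and a **small** one with $w$ leaves, and join their roots by a path with $w$ edges. The **hourglass graph** consists of two copies of this graph, with a matching between corresponding leaves of the two small trees. We take $w=N^{\beta+o(1)}$ for a fixed $0<\beta<1$, so $n=\Theta(N)$.

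The two small trees and the matching form the **core**. Let $T$ and $T'$ be the large trees, and let $J$ be the set of the $O(w)$ vertices outside them.

The graph is planar and has maximum degree 3. It also has cutwidth $O(\log n)$. To see this, list the large trees in depth-first order and the paths in their natural order. List the core recursively: one root, the two smaller cores, and then the other root.

A vector on the core is **level** if it is constant on each level of each small tree. A **layer** is an edge of one of the two paths, the set of edges between two consecutive levels of a small tree, or the matching. Each layer separates $T$ from $T'$ and has at most $w$ edges. Drops are measured in the direction from $T$ to $T'$.

**LEMMA 7.1.** *Let $B\mathbf x=\mathbf a$ on the hourglass graph. Put $F=\sum_{v\in T}a_v$ and $H=2\log_2w+1$. Let $\eta$ be the $\ell_1$ distance from the restriction of $\mathbf a$ to the core to the space of level vectors.*

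*(i) On the core, $\mathbf x$ is within $\eta H$ of a level vector in the maximum norm.*

*(ii) If $F>0$ and $\sum_{v\in J}|a_v|\le F/2$, then the total drop of $\mathbf x$ across each layer lies in $[F/2,3F/2]$.*

*(iii) If in addition $F>8\eta wH$ and $wF>\|\mathbf a\|_1\log_2N$, then the median cut of $\mathbf x$ is the matching.*

*Proof.* Subtract a nearest level vector from $\mathbf a$ on the core, and adjust the difference at the root of one small tree so that it has sum zero. Call the result $\mathbf a''$, extended by zero. Then $\|\mathbf a''\|_1\le2\eta$, and $\mathbf a-\mathbf a''$ is level on the core.

Let $B\mathbf x''=\mathbf a''$, with $\mathbf x''$ equal to zero at one leaf of a small tree. Every vertex of the core is within distance $H$ of that leaf, so (3.2) gives $|x''_v|\le\eta H$ on the core. The automorphisms of the small rooted tree, acting on both copies at once, fix $\mathbf a-\mathbf a''$ and fix the roots. They therefore fix $\mathbf x-\mathbf x''$, which is thus level on the core. This proves (i).

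Part (ii) is the identity in (3.1).

For (iii), the average drop of $\mathbf x$ across a layer of the core is at least $F/(2w)>4\eta H$. The level vector in (i) therefore drops by more than $2\eta H$. So every value of $\mathbf x$ on one level exceeds every value on the next. By (ii), $\mathbf x$ also decreases along each path, by at least $wF/2$ in total. By (3.2), the values on a large tree differ from the value at its root by at most $\frac12\|\mathbf a\|_1\log_2N<wF/2$. Hence all values in the first half of the graph exceed all values in the second. □

**THEOREM 7.2.** *Let $0<\alpha\le1$ and $\theta<1/(1+\alpha)$. There is a family of hourglass graphs on which, with high probability, the $\alpha$-stable variant cuts at least $n^\theta$ edges.*

*Proof.* Choose $\beta$ with $\max(\theta,0)<\beta<1/(1+\alpha)$. For any fixed set of $q$ vertices, with high probability the sum of $|\xi_v|$ over the set is at most $q^{1/\alpha}\ln^2 n$. Indeed, some term exceeds $q^{1/\alpha}\ln n$ only with probability $O(\ln^{-\alpha}n)$, and the smaller terms have expected sum $O(q^{1/\alpha}\ln n)$.

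Apply this to $J$ and to $V$. In particular, $|\bar\xi|=O(n^{1/\alpha-1}\ln^2 n)$. Since the degrees form a level vector on the core, we obtain
$$\|\mathbf a\|_1=O(n^{1/\alpha}\ln^2 n),\qquad\sum_{v\in J}|a_v|=O(wn^{1/\alpha-1}\ln^2 n),\qquad\eta=O(w^{1/\alpha}\ln^2 n). \tag{7.1}$$

The variable
$$F=\sum_v d_v\Big(1_T(v)-\frac{\mathrm{vol}(T)}{2m}\Big)\xi_v$$
has scale $\Theta(n^{1/\alpha})$. Changing the sign of $\boldsymbol\xi$ if necessary, with high probability
$$F\ge n^{1/\alpha}/\ln n. \tag{7.2}$$
Since $\beta(1+1/\alpha)<1/\alpha$, all hypotheses of Lemma 7.1 hold for large $n$. The median cut has $w\ge n^\theta$ edges. □

**THEOREM 7.3.** *For every $\theta<1$ there is a family of hourglass graphs on which, with high probability, the two-step variant cuts at least $n^\theta$ edges.*

*Proof.* Choose $\max(\theta,0)<\beta<1$. The estimates (7.1) and (7.2) hold with $\alpha=1$ for every such $\beta$. So parts (i) and (ii) of Lemma 7.1 apply to $\mathbf x$.

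Along each of the two paths, $\mathbf x$ drops by between $wF/2$ and $3wF/2$. By (3.2), it varies by $O(F\ln^4n)=o(wF)$ on the core and on each large tree. For large $n$, then, $\mathbf x$ varies by at most $4wF$ overall, and each value on $T$ exceeds each value on $T'$ by at least $wF/2$.

Let $\mathbf b=D(\mathbf x-\bar x\vec1)$. It follows that
$$\|\mathbf b\|_1=O(nwF),\qquad\sum_{v\in J}|b_v|=O(w^2F),\qquad\sum_{v\in T}b_v-\sum_{v\in T'}b_v=\Omega(nwF).$$
Since $\mathbf b$ has sum zero, $F_b=\sum_{v\in T}b_v=\Omega(nwF)$.

By part (i), the restriction of $\mathbf b$ to the core is within $\ell_1$ distance $\eta_b=O(w\eta H)=O(w^2\ln^3n)$ of a level vector. Thus $\eta_bwH=O(w^3\ln^4n)$, whereas $F_b=\Omega(n^2w/\ln n)$. All hypotheses of Lemma 7.1 therefore hold for $\mathbf b$, and the median cut of $\mathbf x^{(2)}$ has $w$ edges. □

### 7.2. The Willow Graph.

Lighter tails fail for a different reason: the potential fluctuates too much along long paths. The **willow graph** is a complete binary tree with $w$ leaves, with two paths of $p$ new vertices hung from each leaf. The far ends of these paths are the **tips**. The graph is a tree of maximum degree 3 with $n=\Theta(wp)$ vertices. Depth-first order shows that its cutwidth is $O(\log n)$.

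**THEOREM 7.4.** *Let $1<\alpha\le2$ and $\theta<\alpha/(1+\alpha)$. There is a family of willow graphs on which, with high probability, the $\alpha$-stable variant cuts at least $n^\theta$ edges.*

*Proof.* Choose $0<\beta<\alpha$ with $\beta/(1+\beta)>\theta$, and let $w=p^{\beta+o(1)}$. Put $L=p^{1+1/\alpha}$, so that $n^{1/\alpha}=o(L)$. Normalize $\mathbf x$ to be zero at the root $o$. We show that the median cut has $\Omega(w)$ edges.

Let $u$ be a vertex of the binary tree. Let $h_v$ be the number of edges common to the paths from $o$ to $u$ and from $o$ to $v$. Then $B\mathbf h=\mathbf e_u-\mathbf e_o$, and at most $2^{-j}n$ vertices have $h_v\ge j$. By the identity (5.1), $x_u$ has scale $O(n^{1/\alpha})=o(L)$.

Now let $v_1,\dots,v_p$ be a path hung from the leaf $u$. Applying (3.1) to each of its edges gives
$$x_{v_i}=x_u+X_{v_i}-\bar\xi\sum_{j=1}^p\min(i,j)\,d_{v_j},\qquad\text{where }X_{v_i}=\sum_{j=1}^p\min(i,j)\,d_{v_j}\xi_{v_j}.$$
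The term containing $\bar\xi$ has scale $O(p^2n^{1/\alpha-1})=o(L)$.

Set $X_v=0$ on the binary tree, and call $v$ **exceptional** if $|x_v-X_v|>L$. Each vertex is exceptional with probability $o(1)$, uniformly. By Markov's inequality, with high probability there are $o(n)$ exceptional vertices and $o(w)$ exceptional tips.

Every $X_v$ has scale at most $2L$, and at a tip the scale is at least $L/2$. The variables belonging to different paths are independent. Choose a constant $C$ such that $\Pr(|X_v|>CL)\le1/4$ for all $v$. By Chebyshev's inequality, with high probability at most $n/3$ vertices have $|X_v|>CL$. So at least $3n/5$ entries of $\mathbf x$ lie in $[-(C+1)L,(C+1)L]$. The median cut therefore separates all values above this interval from all values below it.

Independently for each leaf, with probability bounded away from zero, one of its tips has $X_v>(C+2)L$ and the other has $X_v<-(C+2)L$. With high probability this happens at $\Omega(w)$ leaves with no exceptional tip. For each such leaf the path between its two tips is cut, and these paths are disjoint. Since $w=n^{\beta/(1+\beta)+o(1)}$, the theorem follows. □

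## 8. A Note on the Limits of These Results.

Guattery and Miller distinguish a guarantee on the size of a cut from a guarantee that it is close to the best cut of the given graph. Theorem 6.2 is of the first kind. Theorem 6.1 compares the output with the best ordering of the given graph, but only in the square-root sense of Cheeger's inequality. That loss is real: by Theorem 7.2 with $\alpha=1$, Cauchy bisection can cut $n^{1/2-o(1)}$ edges of a bounded-degree graph of logarithmic cutwidth. Methods based on convex relaxations approximate cutwidth within polylogarithmic factors [2], and recursive spectral bisection [22] avoids our factor $\ln^2 n$ on planar graphs and meshes.

We do not know whether that factor can be removed. In particular, it is open whether the median cut of the Cauchy potential has $O(\sqrt n)$ edges with constant probability on every bounded-degree planar graph.

## REFERENCES

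[1] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan, *Graph clustering using effective resistance*, in 9th Innovations in Theoretical Computer Science Conference, 2018.

[2] N. Bansal, D. Katzelnick, and R. Schwartz, *On approximating cutwidth and pathwidth*, in 65th Annual Symposium on Foundations of Computer Science, 2024.

[3] P. Biswal, J. R. Lee, and S. Rao, *Eigenvalue bounds, spectral partitioning, and metrical deformations via flows*, J. ACM, 57 (2010).

[4] K. Diks, H. N. Djidjev, O. Sýkora, and I. Vrťo, *Edge separators of planar and outerplanar graphs with applications*, J. Algorithms, 14 (1993), pp. 258–279.

[5] U. Feige, *Approximating the bandwidth via volume respecting embeddings*, J. Comput. System Sci., 60 (2000), pp. 510–539.

[6] M. Fiedler, *A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory*, Czechoslovak Math. J., 25 (1975), pp. 619–633.

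[7] S. Gaspers, *Path decompositions of sparse graphs via Gaussian sweeps and faster exponential algorithms*, arXiv:2611.05146, 2026.

[8] L. Grady and E. L. Schwartz, *Isoperimetric partitioning: A new algorithm for graph partitioning*, SIAM J. Sci. Comput., 27 (2006), pp. 1844–1866.

[9] A. Grigor'yan, Y. Netrusov, and S.-T. Yau, *Eigenvalues of elliptic operators and geometric applications*, in Surveys in Differential Geometry IX, International Press, 2004, pp. 147–217.

[10] S. Guattery and G. L. Miller, *On the quality of spectral separators*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 701–719.

[11] K. Gunluk and T. Oliveira, *Polynomial lower bounds on eigenvector sweeps for sparsest cut*, arXiv:2612.36995, 2026.

[12] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM, 53 (2006), pp. 307–323.

[13] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, *Metric uniformization and spectral bounds for graphs*, Geom. Funct. Anal., 21 (2011), pp. 1117–1143.

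[14] P. Koebe, *Kontaktprobleme der konformen Abbildung*, Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl., 88 (1936), pp. 141–164.

[15] B. Kolbe and J. Spalding-Jamieson, *On eigenvalue bounds for bounded genus graphs and minor-free graphs*, arXiv:2608.27179, 2026.

[16] M. W. Mahoney and L. Orecchia, *Implementing regularization implicitly via approximate eigenvector computation*, in 28th International Conference on Machine Learning, 2011.

[17] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Geometric separators for finite-element meshes*, SIAM J. Sci. Comput., 19 (1998), pp. 364–386.

[18] L. Orecchia, S. Sachdeva, and N. K. Vishnoi, *Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator*, in 44th ACM Symposium on Theory of Computing, 2012.

[19] A. Pothen, H. D. Simon, and K.-P. Liou, *Partitioning sparse matrices with eigenvectors of graphs*, SIAM J. Matrix Anal. Appl., 11 (1990), pp. 430–452.

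[20] T. Ratnayaka and P. Fischer, *parRSB: Exascale spectral element mesh partitioning*, arXiv:2606.14659, 2026.

[21] C. A. Rogers and G. C. Shephard, *Convex bodies associated with a given convex body*, J. London Math. Soc., 33 (1958), pp. 270–281.

[22] D. A. Spielman and S.-H. Teng, *Spectral partitioning works: Planar graphs and finite element meshes*, Linear Algebra Appl., 421 (2007), pp. 284–305.

[23] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.
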